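# Exact order of the sampling error for Markov controls of hypoelliptic diffusions with long run functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Borel Markov control of a degenerate diffusion is evaluated at the moments $nh$ and held in between. We determine how much this can change the average reward per unit time and the long run risk sensitive functional. The diffusion is a stable controllable linear system, or a Hörmander diffusion on a torus with eventually positive transition density. The control acts through the noise channels, and its drift and the reward are bounded and Lipschitz in the state. Suppose that the uncontrolled drift is generated by brackets of weight at most $k\ge3$ and, on a dense open set, not by lighter ones. Suppose also that the action affects the drift on a dense set and that the functional is not constant. Then the worst error has exact order $h^{1/k}$. This gives $h^{1/3}$ for the damped oscillator, $h^{1/4}$ for the noisy Dubins car, and $h^{1/(2n-1)}$ for linear systems of controllability index $n\ge2$. The cause is a resonance with the grid: sampling at Poisson times has error $O(h^{1/2})$ for every $k$.

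## 1. INTRODUCTION

Let the state space $E$ be a $d$-dimensional torus or $\mathbb R^d$. Let $U$ be a compact metric space of actions, and let $\mathcal U$ be the set of Markov controls, that is, of Borel maps $u:E\to U$. Given smooth vector fields $Y_0,\dots,Y_r$, consider the Stratonovich equation
$$dX_t=Y_0(X_t)\,dt+\sum_{i=1}^rY_i(X_t)\circ\big(b_i(X_t,a_t)\,dt+dW^i_t\big).\tag{1}$$
Throughout, $b:E\times U\to\mathbb R^r$ and the reward $c:E\times U\to\mathbb R$ are bounded, continuous, and Lipschitz in $x$ uniformly in $a$.

A control $u$ can be applied continuously, $a_t=u(X_t)$, or it can be sampled, $a_t=u(X_{nh})$ for $nh\le t<(n+1)h$. In both cases Girsanov's theorem gives a weak solution, unique in law. The corresponding expectations are $\mathbb E^u_x$ and $\mathbb E_x^{u,h}$.

Give $Y_0$ weight 2 and $Y_1,\dots,Y_r$ weight 1, and let weights add under Lie brackets. By a *bracket* we mean one of $Y_1,\dots,Y_r$, or an iterated Lie bracket of at least two of $Y_0,\dots,Y_r$. Thus $Y_0$ itself is not counted. Let $\mathcal F_j$ consist of the combinations, with smooth coefficients, of brackets of weight at most $j$, and let $\mathcal F_j(x)$ be the space of their values at $x$. We always assume one of the following.

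(Tor) *$E$ is a torus and the brackets span $\mathbb R^d$ at every point. The transition density $p_T(x,y)$ for $b=0$, which is smooth by Hörmander's theorem [6], is strictly positive for some $T\ge1$.*

(Lin) *$E=\mathbb R^d$, $Y_0(x)=Ax$, and $Y_1,\dots,Y_r$ are the columns of a constant matrix $\Sigma$. The eigenvalues of $A$ have negative real parts, and $[\Sigma,A\Sigma,\dots,A^{n-1}\Sigma]$ has rank $d$ for some $n$. Here we put $T=1$.*

The order of the error is governed by three further conditions.

(Up$_k$) *$Y_0\in\mathcal F_k$, where $k\ge2$.*

(Low$_k$) *$Y_0(x)\notin\mathcal F_{k-1}(x)$ for $x$ in a dense open set, where $k\ge3$.*

(Act) *The map $a\mapsto\sum_ib_i(x,a)Y_i(x)$ is not constant, for $x$ in a dense set.*

Under (Lin), the least possible $n$ is the controllability index, and $\mathcal F_{2j-1}(x)=\mathcal F_{2j}(x)$ is the range of $[\Sigma,\dots,A^{j-1}\Sigma]$. Since $A$ is invertible, (Up$_k$) and (Low$_k$) both hold with $k=2n-1$ when $n\ge2$.

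**Example 1.** Let $n\ge2$, $U=\{-1,1\}$ and
$$dx_i=x_{i+1}\,dt\quad(i<n),\qquad dx_n=\Big(a_t-\sum_{i=1}^n\theta_ix_i\Big)dt+dW_t,$$
with coefficients $\theta_i$ that make the system stable. Let $c$ be a nonconstant function of $x_1$. Here $k=2n-1$, and $n=2$ is the damped oscillator.

**Example 2.** On $(\mathbb R/2\pi\mathbb Z)^3$ let $U=\{-1,1\}$ and
$$dx_1=\cos x_3\,dt,\qquad dx_2=\sin x_3\,dt,\qquad dx_3=a_t\,dt+dW_t.$$
Let $c$ be a nonconstant function of $(x_1,x_2)$. This is the Dubins car with noisy steering. The fields $Y_0$, $Y_1$, $[Y_1,Y_0]$ are linearly independent and $[Y_1,[Y_1,Y_0]]=-Y_0$, so $k=4$.

We compare the *average reward per unit time* with its sampled version,
$$J_x(u)=\liminf_{t\to\infty}\frac1t\,\mathbb E_x^u\int_0^tc(X_s,u(X_s))\,ds,\qquad J^h_x(u)=\liminf_{n\to\infty}\frac1n\,\mathbb E_x^{u,h}\sum_{i<n}c(X_{ih},u(X_{ih})).\tag{2}$$
For $\alpha\ne0$ we do the same with the *long run risk sensitive functional*,
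$$I^\alpha_x(u)=\liminf_{t\to\infty}\frac1{\alpha t}\ln\mathbb E_x^ue^{\alpha\int_0^tc(X_s,u(X_s))ds},\qquad I_x^{\alpha,h}(u)=\liminf_{n\to\infty}\frac1{\alpha nh}\ln\mathbb E_x^{u,h}e^{\alpha h\sum_{i<n}c(X_{ih},u(X_{ih}))}.\tag{3}$$
We write $I^0=J$ and $I^{0,h}=J^h$.

Our main result is the following. Let $\alpha\in\mathbb R$, assume (Up$_k$), (Low$_k$) and (Act), and suppose that $I_x^\alpha$ is not constant on $\mathcal U$. Then for all small $h$
$$C^{-1}h^{1/k}\le\sup_{u\in\mathcal U}\big|I^{\alpha,h}_x(u)-I_x^\alpha(u)\big|\le Ch^{1/k}.\tag{4}$$
The lower bound holds in every such model, and not only in a specially built one. Errors of both signs occur near every control, and the exponent cannot be improved for a single Baire generic control. If the grid is replaced by a Poisson process of intensity $1/h$, the error is $O(h^{1/2})$ under (Tor) or (Lin) alone.

The oscillator shows the idea. Over a time $\delta^2$ its position is a clock accurate to $\delta^3$. When $\delta^3=h$, a function of the state can therefore oscillate almost in step with the grid. The continuously controlled process averages this oscillation out. The sampled process sees a slowly travelling wave, which exerts a mean force of order $\delta$.

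The question comes from Stettner [18]. He proves $J^h_x(u)\to J_x(u)$ and $I_x^{\alpha,h}(u)\to I_x^\alpha(u)$ along $h=2^{-m}$ for each Borel $u$, without a rate. His examples are nondegenerate, and his risk sensitive results require uniform ergodicity.

Rates for measurable drifts are known for Euler schemes on a finite horizon. With nondegenerate noise the order is $1/2$ in total variation [1] and almost $1/2$ in the strong sense [2]. The closest result is that of Hao, Lê and Ling [5], who obtain weak order $1/2$ for kinetic equations. Their scheme moves the argument of the drift along the free flow between grid points, so it does not hold the action. By (4), the long run error of a held action is not of that order. Degenerate noise with piecewise Lipschitz drift is treated in [10]. The approximation of optimal values [7, 15] is a different question. We know of no earlier sharp rate for held Borel controls of hypoelliptic diffusions.

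Several tools are borrowed. The smoothing estimates are from [9, 11, 16], the use of Poisson equations for long run errors follows [12], and the coordinates in Lemma 5 are those of Nagel, Stein and Wainger [13]. Fractional exponents in high frequency resolvent bounds for hypoelliptic operators appear in [3]. Transport by a travelling wave is the stochastic Stokes drift of [8]. That Poisson sampling removes aliasing is classical in signal analysis [17].

## 2. Average reward per unit time problem

The estimates of this section carry a fixed parameter $\alpha$, because Section 3 uses them again. For the average reward one takes $\alpha=0$. Constants may depend on the model and on $\alpha$. Put
$$L=Y_0+\tfrac12\sum_{i=1}^rY_i^2,\qquad D=(Y_1,\dots,Y_r),\qquad K=\max(\|b\|_\infty,\,2|\alpha|\|c\|_\infty),$$
and let $P_t$ be the semigroup generated by $L$.

An *admissible pair* consists of progressively measurable processes $\beta_t\in\mathbb R^r$ and $\zeta_t\in\mathbb R$ bounded by $K$, in any filtration for which $W$ is a Brownian motion. For such a pair, $X$ solves (1) with $\beta_t$ in place of $b(X_t,a_t)$, and $Z_t=\exp\int_0^t\zeta_s\,ds$.

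Under (Tor) let $V\equiv1$. Under (Lin) let $V(x)=(1+x^\top Qx)^{1/2}$, where $A^\top Q+QA=-\mathrm{Id}$, so that $Y_0V^q=-\frac q2V^{q-2}|x|^2$. In both cases we can fix $p\ge1$ such that
$$(L+\beta\cdot D+\zeta)V^q\le-(K+1)V^q+C_q\qquad\text{for }q\ge p,\ \ |\beta|,|\zeta|\le K.\tag{5}$$
In particular $\mathbb E_xV^q(X_t)\le C_qV^q(x)$ for all $t$. We also have $\mathbb E_x|X_t-x|^2\le CtV^2(x)$ for $t\le1$.

Let $B_q$ be the space of Borel functions with finite norm $\|g\|_q=\sup|g|/V^q$. Girsanov's theorem and the Cauchy–Schwarz inequality give, for every admissible pair,
$$|\mathbb E_x[Z_tg(X_t)]-P_tg(x)|\le C\sqrt t\,\|g\|_pV^p(x)\qquad(t\le1),\tag{6}$$
$$C^{-1}(P_T\sqrt g\,)^2(x)\le\mathbb E_x[Z_Tg(X_T)]\le C(P_Tg^2)^{1/2}(x)\qquad(g\ge0).\tag{7}$$
Both estimates also hold conditionally on the past.

**Lemma 1.** *Let $q\ge p$, $g\in B_q$ and $0<t\le1$. Then $P_tg$ is smooth, each of its derivatives has $B_q$ norm at most $C_t\|g\|_q$, and*
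$$\|DP_tg\|_q\le Ct^{-1/2}\|g\|_q,\qquad\|[L,D]P_tg\|_q\le Ct^{-3/2}\|g\|_q.\tag{8}$$
*Under (Up$_k$) we also have*
$$\|LP_tg\|_{q+1}\le Ct^{-k/2}\|g\|_q.\tag{9}$$

**Proof.** For brackets $\xi_1,\dots,\xi_j$ of total weight $l$ we have
$$\|\xi_1\cdots\xi_jP_tg\|_q\le Ct^{-l/2}\|g\|_q.$$
Under (Tor) this is the Kusuoka–Stroock estimate [9]. It applies to $C_b^\infty$ fields for which all brackets are $C_b^\infty$ combinations of finitely many of them, and this holds for periodic fields whose brackets span. It extends from smooth to Borel $g$ by approximation.

Under (Lin) the brackets are constant vectors. Differentiating the Gaussian density, whose covariance we denote by $\Gamma_t$, gives
$$|\xi_1\cdots\xi_jP_tg|\le C(P_tg^2)^{1/2}\prod_i|\Gamma_t^{-1/2}e^{tA}\xi_i|.$$
The claim then follows from the minimal energy estimate $|\Gamma_t^{-1/2}e^{tA}A^m\Sigma|\le Ct^{-m-1/2}$ of [11, 16].

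The brackets span, which gives smoothness. The operator
$$[L,Y_i]=[Y_0,Y_i]+\tfrac12\sum_j\big(Y_j[Y_j,Y_i]+[Y_j,Y_i]Y_j\big)$$
has weight 3, which gives (8). Under (Up$_k$), $Y_0$ is a combination of brackets of weight at most $k$ with coefficients $O(V)$, which gives (9). $\square$

For an admissible pair and an initial point $x$, put
$$\nu_t(g)=\frac{\mathbb E_x[Z_tg(X_t)]}{\mathbb E_xZ_t}.$$
Let $\mathcal N$ be the set of all these probability measures with $t\ge T+(p+1)\ln V(x)$. We write $|S|$ for Lebesgue measure.

**Lemma 2.**

(a) *We have $\nu_t(V^{p+1})\le e^{-t}V^{p+1}(x)+C$ for all $t\ge0$.*

(b) *For each compact $S_0$ there is $C$ such that $\nu(S)\ge|S|^2/C$ for all Borel $S\subset S_0$ and $\nu\in\mathcal N$.*

(c) *If $(g_j)$ is bounded in $B_p$ and $\int_Sg_j\,dx\to0$ for each bounded Borel $S$, then $\sup_{\nu\in\mathcal N}|\nu(g_j)|\to0$.*

(d) *Under (Up$_k$), $|\nu(P_tg-g)|\le Ct^{1/k}\|g\|_p$ for $t\le1/2$ and $\nu\in\mathcal N$.*

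**Proof.** By (5) and $\frac d{dt}\ln\mathbb E_xZ_t\ge-K$, we have $\frac d{dt}\nu_t(V^{p+1})\le-\nu_t(V^{p+1})+C$. This is (a).

Let $\nu_t\in\mathcal N$. By (a), $\nu_s(V^{p+1})\le C$ for $s\ge t-T$. Hence $\nu_{t-T}$ gives mass at least $1/2$ to a fixed compact set. On that set $P_T(\cdot,S)\ge|S|/C$, so (7) gives (b).

Itô's formula yields
$$\mathbb E_x[Z_tg(X_t)]=\mathbb E_x[Z_{t-1}P_1g(X_{t-1})]+\int_0^1\mathbb E_x\big[Z_{t-s}(\beta_{t-s}\cdot D+\zeta_{t-s})P_sg(X_{t-s})\big]ds,$$
first for $g\in C_c^\infty$ and then, by a monotone class argument, for $g\in B_{p+1}$. Writing $P_s=P_{s/2}P_{s/2}$ and using (8), we get
$$|\nu(g)|\le C\int_0^{1/2}s^{-1/2}\|P_sg\|_{p+1}\,ds,\qquad\nu\in\mathcal N.\tag{10}$$

In (c), the functions $P_sg_j$ tend to zero pointwise, are locally equicontinuous, and are bounded in $B_p$. They therefore tend to zero in $B_{p+1}$, and dominated convergence in (10) proves (c).

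Finally, (9) gives $\|P_s(P_tg-g)\|_{p+1}\le C\min(1,ts^{-k/2})\|g\|_p$. Since $\int_0^\infty s^{-1/2}\min(1,ts^{-k/2})\,ds=Ct^{1/k}$, (10) proves (d). $\square$

Let $G_\theta=\int_0^\infty e^{-\theta t}P_t\,dt$ and $\mathcal D=G_1B_p$. This space contains the constants and $C_c^\infty$. For $w=G_\theta g$ we put $Lw=\theta w-g$, which agrees with the distributional meaning, and $\|w\|_{\mathcal D}=\|w\|_p+\|Lw\|_p$. By (8), $w$ and $Dw$ are continuous, and $\|DG_\theta g\|_p\le C\theta^{-1/2}\|g\|_p$ for $\theta\ge1$.

For $w\in\mathcal D$ and any admissible pair,
$$w(X_t)-\int_0^t(Lw+\beta_s\cdot Dw)(X_s)\,ds$$
is a martingale. For bounded continuous $g$ this follows by applying Itô's formula to $P_\varepsilon w$ and letting $\varepsilon\to0$. A monotone class argument gives the general case.

Let $\mathbb E_x^a$ correspond to the constant action $a$. For $w\in\mathcal D$ and $|\lambda|\le\|c\|_\infty$, write $\psi=1+\alpha w$ and $\bar c=c(x,a)-\lambda$, and define
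$$H_w(x,a)=b(x,a)\cdot Dw(x)+\bar c\,\psi(x),\qquad R_w(x,a)=\frac1h\Big[\int_0^h\bar c\,e^{\alpha\bar ct}dt+e^{\alpha\bar ch}\,\mathbb E_x^aw(X_h)-w(x)\Big].\tag{11}$$
Both functions are continuous in $a$, the second by Girsanov's theorem.

**Lemma 3.** *For $t>0$ and $h\le1$, with constants that depend on $w$ only through a bound on $\|w\|_{\mathcal D}$,*
$$\|P_tDw-Dw\|_p+\|P_tw-w\|_p\le C\sqrt t,\tag{12}$$
$$\big|\mathbb E_x^a[b(X_t,a)\cdot Dw(X_t)+\bar c\,\psi(X_t)]-H_w(x,a)\big|\le C\sqrt t\,V^{p+1}(x),\tag{13}$$
$$R_w(x,a)=\frac1h\int_0^hP_sLw(x)\,ds+H_w(x,a)+O\big(\sqrt h\,V^{p+1}(x)\big).\tag{14}$$

**Proof.** The first two bounds are trivial for $t>1$, so let $t\le1$. We have $P_tw-w=\int_0^tP_sLw\,ds$, and hence
$$P_tDw-Dw=\int_0^tDP_sLw\,ds+(P_tD-DP_t)w.$$
The integral is $O(\sqrt t)$ by (8). Write $w=G_1g$. By (8) again,
$$(P_tD-DP_t)P_sg=\int_0^tP_\tau[L,D]P_{s+t-\tau}g\,d\tau$$
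has norm at most $C\min(\bar s^{-1/2},t\bar s^{-3/2})$, where $\bar s=\min(s,1)$. Integration against $e^{-s}ds$ gives (12).

For (13), replace $b(X_t,a)$ by $b(x,a)$ using the Lipschitz property, replace $\mathbb E^a_x$ by $P_t$ using (6), and apply (12). Finally, the martingale property gives
$$hR_w(x,a)=\int_0^he^{\alpha\bar cs}\,\mathbb E_x^a\big[Lw(X_s)+b(X_s,a)\cdot Dw(X_s)+\bar c\,\psi(X_s)\big]ds,$$
so (14) follows from (6) and (13). $\square$

A *relaxed control* is a Borel probability kernel $\pi(x,da)$. For a function $F(x,a)$ we write $F^\pi(x)=\int F(x,a)\pi(x,da)$ and $F^u(x)=F(x,u(x))$. We shall use the following property of the Poisson equation. It is proved in Lemma 4 for $\alpha=0$ and in Lemma 6 for $\alpha\ne0$.

(PE) (i) *For every relaxed control $\pi$ there are $|\lambda|\le\|c\|_\infty$ and $w\in\mathcal D$ such that, with $C$ independent of $\pi$,*
$$Lw+H_w^\pi=0,\qquad\|w\|_{\mathcal D}\le C,\qquad\psi>0,\qquad\inf_{\nu\in\mathcal N}\nu(\psi)\ge1/C.\tag{15}$$

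(ii) *Let $u\in\mathcal U$, $|\lambda|\le\|c\|_\infty$, and let $w\in\mathcal D$ satisfy $\inf_{\mathcal N}\nu(\psi)>0$. Then $I_x^\alpha(u)-\lambda$ lies between the infimum and the supremum over $\mathcal N$ of $\nu(Lw+H_w^u)/\nu(\psi)$. If $|\alpha|h\le1/2$ and all the ratios $\nu(R_w^u)/\nu(\psi)$ lie in $[\ell_1,\ell_2]\subset[-1,1]$, then*
$$\ell_1-|\alpha|h\le I_x^{\alpha,h}(u)-\lambda\le\ell_2+|\alpha|h.$$

Under (PE), $I_x^\alpha(u)$ equals the constant $\lambda$ in (15) for $\pi=u$. We then denote it by $I^\alpha(u)$.

**Lemma 4.** *(PE) holds for $\alpha=0$.*

**Proof.** Let $\Psi_t$ be the semigroup of (1) with drift $b^\pi$. Every Borel set, or its complement, contains half of the volume of a fixed ball. By (7), the measures $\Psi_T(x,\cdot)$ and $\Psi_T(x',\cdot)$ therefore overlap by a fixed amount when $x,x'$ lie in a given compact set. By (5), $\Psi_TV^p\le e^{-T}V^p+C$. As in [4], for small $\varepsilon$ and $\tilde V=1+\varepsilon V^p$ these two facts give
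$$\int\tilde V(y)\,|\Psi_T(x,dy)-\Psi_T(x',dy)|\le\rho\,[\tilde V(x)+\tilde V(x')],\tag{16}$$
with $\varepsilon$ and $\rho<1$ independent of $\pi$. Thus $\Psi_t$ is exponentially ergodic in $B_p$, uniformly in $\pi$. Let $\lambda$ be the invariant mean of $c^\pi$, and let $w=\int_0^\infty\Psi_t(c^\pi-\lambda)\,dt$. Then $\|w\|_p\le C$.

It remains to place $w$ in $\mathcal D$. Fix $\theta>K$ so large that $(b^\pi\cdot D+\zeta)G_\theta$ has norm at most $1/2$ on $B_p$, for all $\pi$ and all Borel functions $|\zeta|\le K$. For $g\in B_p$ a Neumann series gives $v\in\mathcal D$ with $\|v\|_{\mathcal D}\le C\|g\|_p$ and
$$(\theta-L-b^\pi\cdot D-\zeta)v=g,\qquad v(x)=\int_0^\infty e^{-\theta t}\,\mathbb E_x\big[e^{\int_0^t\zeta(X_s)ds}g(X_t)\big]dt.\tag{17}$$
The second formula follows from the first by the martingale property. For $\zeta=0$ and $g=\theta w+c^\pi-\lambda$ it gives $v=w$. This proves (i).

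For (ii) we have, for the continuous and the sampled process respectively,
$$\mathbb E_x^u\int_0^t(c^u(X_s)-\lambda)\,ds+\nu_t(w)-w(x)=\int_0^t\nu_s(Lw+H_w^u)\,ds,$$
$$h\,\mathbb E_x^{u,h}\sum_{i<n}(c^u(X_{ih})-\lambda)+\nu_{nh}(w)-w(x)=h\sum_{i<n}\nu_{ih}(R_w^u).$$
Since $\nu_t(w)$ is bounded in $t$, it suffices to divide by the time. $\square$

The upper bound now follows quickly.

**Proposition 1.** *Under (PE) and (Up$_k$), $|I_x^{\alpha,h}(u)-I^\alpha(u)|\le Ch^{1/k}$ for all small $h$, uniformly in $u\in\mathcal U$ and $x\in E$.*

**Proof.** Take $(w,\lambda)$ from (15) with $\pi=u$. By (14),
$$R_w^u=\frac1h\int_0^h(H_w^u-P_sH_w^u)\,ds+O(\sqrt h\,V^{p+1}).$$
Lemma 2(a) and (d) give $|\nu(R_w^u)|\le Ch^{1/k}$ on $\mathcal N$. Apply (PE)(ii). $\square$

For the lower bound we need functions of the state which oscillate along trajectories at a prescribed high frequency, on a set of fixed volume.

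**Lemma 5.** *Let $k\ge3$, and suppose that $Y_0(x)\notin\mathcal F_{k-1}(x)$ on a nonempty open set $O$. There are constants $\eta>0$ and $C_j$ with the following property. For all $0<\delta\le1$ and $|\omega|\le7\delta^{-k}$ there is $f\in C_c^\infty(O;\mathbb C)$ such that $|f|\le1$, $\int|f|^2dx\ge\eta$, and $|\mathcal Pf|\le C_j$ for every product $\mathcal P$ of $j$ operators from the list*
$$\delta Y_1,\ \dots,\ \delta Y_r,\ \ \delta^2(Y_0-i\omega).\tag{18}$$

**Proof.** *An adapted frame.* Put $\mathcal G_1(x)=\mathcal F_1(x)$, and $\mathcal G_j(x)=\mathcal F_j(x)+\mathbb RY_0(x)$ for $j\ge2$. Their dimensions are lower semicontinuous, so after shrinking $O$ they are constant. Shrinking again, choose a frame $\xi_1,\dots,\xi_d$ on $O$, with weights $k_1,\dots,k_d$, such that:

- $\xi_1=Y_0$ and $k_1=2$, while the other $\xi_l$ are brackets;
- $\{\xi_l:k_l\le j\}$ is a basis of $\mathcal G_j(x)$ for every $j$.

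For $j<k$, counting dimensions shows that $\{\xi_l:l\ge2,\ k_l\le j\}$ is a basis of $\mathcal F_j(x)$. The Jacobi identity gives $[\xi_m,\xi_n]\in\mathcal F_{k_m+k_n}$. Hence $[\xi_m,\xi_n]=\sum_l\gamma^l_{mn}\xi_l$, where
$$\gamma^l_{mn}=0\ \text{ if }k_m+k_n<k_l,\qquad\gamma^1_{mn}=0\ \text{ if }k_m+k_n<k.$$
The fields $\xi_l^\delta=\delta^{k_l}\xi_l$ have structure functions $\gamma^{l,\delta}_{mn}=\delta^{k_m+k_n-k_l}\gamma^l_{mn}$. These are smooth in $(x,\delta)$ up to $\delta=0$, and $\gamma^{1,\delta}_{mn}$ is $\delta^{k-2}$ times such a smooth function.

*Local clocks.* Fix a closed ball $S\subset O$. For $y\in S$ let
$$\Phi_y(z)=\exp\Big(\sum_lz_l\xi_l^\delta\Big)y.$$
For small $\rho$ this is a diffeomorphism of $\{|z|<4\rho\}$ into a fixed compact subset of $O$, for all $y$ and $\delta$. Indeed, it is the map for $\delta=1$ composed with a linear contraction.

Write $\partial_{z_m}[\Phi_y(tz)]=\sum_l\Theta_{lm}(t,z)\,\xi_l^\delta(\Phi_y(tz))$. Equating the mixed derivatives in $t$ and $z_m$ gives the linear system
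$$\partial_t\Theta_{lm}=\mathbf 1_{l=m}+\sum_{n,j}z_j\,\gamma^{l,\delta}_{nj}(\Phi_y(tz))\,\Theta_{nm},\qquad\Theta(0,z)=0.$$
Thus $\Theta=\Theta(1,z)$ is smooth in $(z,y,\delta)$ up to $\delta=0$, and equals $\mathrm{Id}$ at $z=0$. Its first row is $(1,0,\dots,0)$ plus $\delta^{k-2}$ times a smooth row. Decrease $\rho$ so that $\|\Theta-\mathrm{Id}\|\le1/2$. The first row of $\Theta^{-1}$ then has the same form. In the coordinates $z$ we obtain
$$\xi_l^\delta=\sum_m(\Theta^{-1})_{ml}\,\partial_{z_m},\qquad\xi_l^\delta(\omega\delta^2z_1)=\omega\delta^2\,\mathbf 1_{l=1}+\omega\delta^ks_l,\tag{19}$$
where all $z$-derivatives of $\Theta^{-1}$ and $s_l$ are bounded uniformly in $y$ and $\delta$.

Fix a nonzero smooth $\chi$ with values in $[0,1]$ and compact support in $\{|z|<\rho\}$. Define
$$f_y(\Phi_y(z))=\chi(z)\,e^{i\omega\delta^2z_1},$$
and $f_y=0$ elsewhere. Each $\delta Y_i$ with $i\ge1$ is a smooth combination of the $\xi^\delta_l$ with $k_l=1$. By (19) and $|\omega|\delta^k\le7$, each operator in (18) acts on the amplitude $\chi$ as a first order operator whose coefficients are uniformly bounded with all their derivatives. Therefore $|\mathcal Pf_y|\le C_j$.

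*Packing.* The Jacobian of $\Phi_y$ is comparable to $v_\delta=\delta^{k_1+\dots+k_d}$. Take a maximal family $y_1,\dots,y_m\in S$ for which the cells $\Phi_{y_j}(\{|z|<\rho\})$ are disjoint. For every $y\in S$ we then have $\Phi_y(z')=\Phi_{y_j}(z)$ for some $j$ and some $|z|,|z'|<\rho$. In the chart $\Phi_{y_j}$ the field $\sum_lz'_l\xi_l^\delta$ is $\Theta^{-1}z'$, of length at most $2\rho$. Following it backwards for unit time shows that $y\in\Phi_{y_j}(\{|z|\le3\rho\})$. Hence $|S|\le Cmv_\delta$, and $f=\sum_jf_{y_j}$ satisfies $\int|f|^2\ge mv_\delta/C\ge\eta$. $\square$

Let $d_U\le1$ be the metric of $U$, and let $\mathfrak m$ be a probability measure equivalent to Lebesgue measure. We give $\mathcal U$ the complete pseudometric $\int d_U(u,u')\,d\mathfrak m$, which describes convergence in measure.

We shall use the chattering lemma [19, Chapter IV]. It states that for every relaxed control $\pi$ there are $u_j\in\mathcal U$ such that $\int F^{u_j}dx\to\int F^\pi dx$ whenever $F$ is Borel, continuous in $a$, and $\sup_a|F(\cdot,a)|$ is integrable.

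**Proposition 2.** *Assume (PE), (Low$_k$) and (Act), and suppose that $I^\alpha$ is not constant. Let $\mathcal V\subset\mathcal U$ be nonempty and open, and let $\varsigma\in\{-1,1\}$. There is $\kappa>0$ such that, for every sufficiently small $h$,*
$$\varsigma\big(I_x^{\alpha,h}(u)-I^\alpha(u)\big)\ge\kappa h^{1/k}$$
*for all $x\in E$ and all $u$ in a nonempty open set $\mathcal V_h\subset\mathcal V$.*

**Proof.** *Step 1: a reference control.* Let $\mathcal V$ contain the ball of radius $2\eta_1$ about $u_0$, and put $F_0(x,a)=d_U(a,u_0(x))$. Let $U_0\subset U$ be countable and dense.

Approximate $u_0$ by a control with finitely many values and mollify the indicators of its level sets. Then mix in a small multiple of a fixed probability measure charging every point of $U_0$. This gives a relaxed control $\pi$ such that $b^\pi$ and $c^\pi$ are Lipschitz, $\int F_0^\pi\,d\mathfrak m<\eta_1$, and $\inf_x\pi(x,\{a\})>0$ for each $a\in U_0$.

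Take $(w,\lambda)$ from (15) and write $H=H_w$. By (12) and the Lipschitz property, $\|P_tH^\pi-H^\pi\|_{p+1}\le C\sqrt t$. So (14) becomes
$$R_w(x,a)=H(x,a)-H^\pi(x)+O\big(\sqrt h\,V^{p+1}(x)\big).\tag{20}$$

*Step 2: two actions.* If $H(x,\cdot)$ were constant for every $x$, then (PE)(ii) would give $I^\alpha\equiv\lambda$. Since $H$ is continuous, $H(x,\cdot)$ is nonconstant for $x$ in a nonempty open set. Choose $x$ in this set and in the sets of (Low$_k$) and (Act).

Any two nonconstant functions on $U$ both take different values on some common pair of points. By continuity, we find $a',a''\in U_0$ and a small ball $O$ about $x$, satisfying the hypothesis of Lemma 5, on which
$$\Delta:=H(\cdot,a'')-H(\cdot,a')\ge\Delta_0>0,\qquad Y\ell\ge1.$$
Here $Y=(b(\cdot,a'')-b(\cdot,a'))\cdot D$, and $\ell$ is a suitable linear function on $O$.

*Step 3: a wave close to the sampling frequency.* Put
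$$\delta=h^{1/k},\qquad\omega=2\pi/h,\qquad L_\omega=L-i\omega,$$
and note that $h\le\delta^3$. The constants $M>0$, $N\in\mathbb R$ and $\varepsilon>0$ will be chosen in this order, and $h$ is then taken small. The $O(\cdot)$ terms below may depend on these constants, but not on $h$, $x$ or $a$.

Call a family $g=g_h\in C_c^\infty(O;\mathbb C)$ *tuned* if $\mathcal Pg$ is bounded uniformly in $h$ for each product $\mathcal P$ of the operators (18), including the empty one. If $g$ is tuned, so are $\delta^2L_\omega g$ and the components of $\delta Dg$. So is the product of $g$ with any function whose derivatives of order $j$ are $O(\delta^{-j})$ on $O$ for all $j\ge0$.

Apply Lemma 5 with the frequency $\omega'=\omega+N\delta^{-2}$, which is allowed for small $h$, and call the result $f^0$. Let
$$f=e^{iM\ell/\delta}f^0.$$
This family is tuned. Multiplying $f^0$ by $i$ if necessary, we have $\int(\operatorname{Im}f)^2dx\ge\eta/2$.

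Write $T_tg=e^{-i\omega t}\,\mathbb E_x^ag(X_t)$. For tuned $g$, Itô's formula gives
$$T_tg=g(x)+\int_0^tT_s\big(L_\omega g+b(\cdot,a)\cdot Dg\big)\,ds.$$
For $t\le h$ this shows first that $T_tg=g(x)+O(h\delta^{-2})=g(x)+O(\delta)$. Applying this to $\delta^2L_\omega g$ and substituting gives
$$T_tg=g(x)+tL_\omega g(x)+O(\delta^2).$$
Now use the integral formula with $g=f$ and $t=h$. Apply the second estimate to $\delta^2L_\omega f$. Apply the first to $\delta Df$, after replacing $b(X_s,a)$ by $b(x,a)$. Since $e^{-i\omega h}=1$, we obtain
$$\frac{\delta^2}h\big(\mathbb E_x^af(X_h)-f(x)\big)=\delta^2\Big(L_\omega f+\frac h2L_\omega^2f+b(x,a)\cdot Df\Big)(x)+O(\delta^2V(x)).\tag{21}$$

*Step 4: the perturbed control.* Let $\tilde b$ be the mollification of $b^\pi$ at scale $\delta$, so that $\tilde b-b^\pi=O(\delta)$. Define
$$g=\delta^2\Big(L_\omega f+\frac h2L^2_\omega f+\tilde b\cdot Df\Big),\qquad\mu=-\frac{\varepsilon\operatorname{Re}g}{\Delta},$$
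with $\mu=0$ outside $O$. The family $g$ is tuned.

Let $\pi_h(x,\cdot)$ be obtained from $\pi(x,\cdot)$ by moving the signed mass $\mu(x)$ from $a'$ to $a''$. We take $\varepsilon$ so small, independently of $h$, that $\pi_h$ is a relaxed control and $|\mu|\le\eta_1$. Then
$$\int F_0^{\pi_h}d\mathfrak m<2\eta_1,\qquad H^{\pi_h}=H^\pi-\varepsilon\operatorname{Re}g,\qquad b^{\pi_h}\cdot D=b^\pi\cdot D+\mu Y.$$

We use different test functions for the continuous and the sampled process:
$$w_1=w+\varepsilon\operatorname{Re}\phi,\quad\text{where }\phi=\frac g{i\omega}-\frac{L_\omega g}{(i\omega)^2},\qquad\text{and}\qquad w_2=w+\varepsilon\delta^2\operatorname{Re}f.$$
Put $F_1=Lw_1+H_{w_1}$ and $F_2=R_{w_2}$, both with the same $\lambda$.

We have $L\phi=g+\omega^{-2}L_\omega^2g=g+O(\delta^2)$, while $\phi$ and $D\phi$ are $O(h/\delta)=O(\delta^2)$. Since $Lw+H^\pi=0$, it follows that
$$F_1^{\pi_h}=O(\delta^2).\tag{22}$$
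By (11) and (21),
$$F_2(x,a)=R_w(x,a)+\varepsilon\operatorname{Re}g(x)+\varepsilon\delta^2\big(b(x,a)-\tilde b(x)\big)\cdot D\operatorname{Re}f(x)+O(\delta^2V(x)).$$
Integrate against $\pi_h(x,da)$ and use (20). The terms $\varepsilon\operatorname{Re}g$ cancel, and there remains
$$F_2^{\pi_h}=-\varepsilon^2\delta\,\frac{\operatorname{Re}g\,\operatorname{Re}(\delta Yf)}{\Delta}+O(\delta^{3/2}V^{p+1}).\tag{23}$$

*Step 5: the sign.* We have
$$g=iNf+\delta^2(L-i\omega')f+O(\delta),\qquad\delta Yf=iM(Y\ell)f+e^{iM\ell/\delta}\,\delta Yf^0.$$
The constants of Lemma 5 do not depend on the frequency. Hence $\delta^2(L-i\omega')f$ is bounded independently of $N$, and $\delta Yf^0$ is bounded independently of $M$ and $N$. For small $h$ this gives
$$\left|\frac{\operatorname{Re}g\,\operatorname{Re}(\delta Yf)}\Delta-NM\,\frac{Y\ell}{\Delta}\,(\operatorname{Im}f)^2\right|\le C_0|N|+C_M,$$
where $C_0$ depends on neither $M$ nor $N$, and $C_M$ does not depend on $N$.

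The function $(\operatorname{Im}f)^2$ is at least $\eta/(4|O|)$ on a subset of $O$ of measure at least $\eta/4$. By Lemma 2(b),
$$\nu\big(\Delta^{-1}(Y\ell)(\operatorname{Im}f)^2\big)\ge\eta_0>0\qquad(\nu\in\mathcal N),$$
with $\eta_0$ independent of $M$, $N$ and $h$. Choose $M=(C_0+1)/\eta_0$ and $N=-\varsigma(C_M+2)$. Then (23) gives, uniformly on $\mathcal N$,
$$2\varepsilon^2\delta-O(\delta^{3/2})\le\varsigma\,\nu(F_2^{\pi_h})\le C\delta.\tag{24}$$

*Step 6: ordinary controls.* With $h$ fixed, let $\mathcal V_h$ consist of those $u\in\mathcal V$ for which
$$\sup_{\nu\in\mathcal N}|\nu(F_j^u-F_j^{\pi_h})|<\delta^2,\qquad j=1,2.$$
The functions $F_1,F_2$ are continuous in $a$ and bounded by a multiple of $V^p$. So $\mathcal V_h$ is open by Lemma 2(c). It is nonempty by the chattering lemma for $\pi_h$, Lemma 2(c), and the bound on $\int F_0^{\pi_h}d\mathfrak m$.

Since $w_j-w=O(\delta^2)$, the numbers $\nu(1+\alpha w_j)$ lie between two positive constants. For $u\in\mathcal V_h$, (PE)(ii) and (22) give $|I^\alpha(u)-\lambda|\le C\delta^2$. Likewise (PE)(ii) and (24) give $\varsigma(I_x^{\alpha,h}(u)-\lambda)\ge\varepsilon^2\delta/C-|\alpha|h$. Subtracting proves the proposition. $\square$

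The identity $e^{-i\omega h}=1$ was essential in (21), and randomizing the grid removes the effect. Take a Poisson process of intensity $1/h$ independent of $W$. Let $\sigma_t$ be its last point in $[0,t]$, with $\sigma_t=0$ if there is none. Use the action $a_t=u(X_{\sigma_t})$ and the running reward $c^u(X_{\sigma_t})$ in the continuous time formulas in (2) and (3). We denote the resulting functional by $\hat I_x^{\alpha,h}(u)$.

**Proposition 3.** *Under (PE), $|\hat I_x^{\alpha,h}(u)-I^\alpha(u)|\le C\sqrt h$ for all small $h$, uniformly in $u\in\mathcal U$ and $x\in E$.*

**Proof.** Take $(w,\lambda)$ from (15) with $\pi=u$. Put $\bar c_t=c^u(X_{\sigma_t})-\lambda$, $\zeta_t=\alpha\bar c_t$, and
$$m(t)=\mathbb E_x\Big[Z_t\big(w(X_t)+hH_w^u(X_{\sigma_t})\big)+\int_0^tZ_s\bar c_s\,ds\Big].$$
The jumps of $hH_w^u(X_{\sigma_t})$ have compensator $(H_w^u(X_t)-H_w^u(X_{\sigma_t}))\,dt$. Its first term cancels $Lw(X_t)\,dt$. Hence, for almost every $t$,
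$$m'(t)=\mathbb E_x\Big[Z_t\Big(b(X_t,a_t)\cdot Dw(X_t)+\bar c_t\psi(X_t)-(1-h\zeta_t)H_w^u(X_{\sigma_t})\Big)\Big].$$
Condition on the Poisson process and on the path up to $\sigma_t$. These determine $Z_t$, so (13) gives
$$|m'(t)|\le C\,\mathbb E_x\big[Z_t(\sqrt{t-\sigma_t}+h)V^{p+1}(X_{\sigma_t})\big].$$

The age $t-\sigma_t$ is distributed as $\min(\tau,t)$, where $\tau$ is exponential with mean $h$. Given that the age equals $s$, the path up to $t-s$ has its unconditioned law. Use $e^{-Ks}\le Z_t/Z_{t-s}\le e^{Ks}$ and Lemma 2(a). For large $t$, small $h$ and $j\in\{0,\frac12\}$ we get
$$\mathbb E_x\big[Z_t(t-\sigma_t)^jV^{p+1}(X_{\sigma_t})\big]\le C\,\mathbb E[\tau^je^{(2K+1)\tau}]\,\mathbb E_xZ_t\le Ch^j\,\mathbb E_xZ_t.$$
Thus $|m'(t)|\le C\sqrt h\,\mathbb E_xZ_t$. For $\alpha=0$ this proves the claim, since $m(t)-\mathbb E_x\int_0^t\bar c_s\,ds$ is bounded.

For $\alpha\ne0$, the quantity
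$$1+\alpha m(t)=\mathbb E_x\big[Z_t(\psi(X_t)+\alpha hH_w^u(X_{\sigma_t}))\big]$$
is comparable to $\mathbb E_xZ_t$, by (15) and the case $j=0$. Its logarithmic derivative is therefore $O(\sqrt h)$, which again proves the claim. $\square$

We can now state the result for the average reward.

**Theorem 1.** *Let $\alpha=0$, so that $I^\alpha=J$, and assume (Tor) or (Lin). The following statements hold uniformly in $x\in E$.*

(a) *Under (Up$_k$), $\sup_{u\in\mathcal U}|I_x^{\alpha,h}(u)-I^\alpha(u)|\le Ch^{1/k}$ for small $h$.*

(b) *Assume (Low$_k$) and (Act), and suppose that $I^\alpha$ is not constant. For each nonempty open $\mathcal V\subset\mathcal U$ there is $\kappa>0$ such that, for small $h$,*
$$\sup_{u\in\mathcal V}\big(I_x^{\alpha,h}(u)-I^\alpha(u)\big)\ge\kappa h^{1/k},\qquad\inf_{u\in\mathcal V}\big(I_x^{\alpha,h}(u)-I^\alpha(u)\big)\le-\kappa h^{1/k}.$$

(c) *Under the assumptions of (b), let $0<\varepsilon_m\to0$. For every $u$ in a residual subset of $\mathcal U$, and for each choice of sign,*
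$$\pm\big(I_x^{\alpha,2^{-m}}(u)-I^\alpha(u)\big)\ge\varepsilon_m2^{-m/k}\quad\text{for infinitely many }m.$$

(d) *With Poisson sampling, $\sup_{u\in\mathcal U}|\hat I_x^{\alpha,h}(u)-I^\alpha(u)|\le C\sqrt h$ for small $h$.*

**Proof.** By Lemma 4, Propositions 1, 2 and 3 apply and give (a), (b) and (d). For (c), fix a sign, and let $\mathcal O_m$ be the interior of the set of controls that satisfy the $m$-th inequality for all $x$. By Proposition 2, every nonempty open set meets $\mathcal O_m$ for all large $m$. Hence $\bigcup_{m\ge n}\mathcal O_m$ is open and dense for each $n$. Intersecting over $n$ and over both signs proves (c). $\square$

## 3. Risk sensitive control

Now let $\alpha\ne0$. No restriction on its sign or size is needed, even when $E=\mathbb R^d$.

**Lemma 6.** *(PE) holds for every $\alpha\ne0$.*

**Proof.** For the process with drift $b^\pi$, put
$$\Psi_tg(x)=\mathbb E_x\big[e^{\alpha\int_0^tc^\pi(X_s)ds}g(X_t)\big].$$
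By (6), $\Psi_Tg$ is within $C\sqrt s\,\|g\|_pV^p$ of $P_s\Psi_{T-s}g$ for $s\le1$. By Lemma 1, $\Psi_T$ therefore maps bounded sets of $B_p$ to locally equicontinuous sets.

Consider $\Psi_T$ on the continuous functions in $B_p$. The moment bound after (5) shows that its spectral radius has the form $e^{\alpha\lambda T}$ with $|\lambda|\le\|c\|_\infty$. In particular, the radius is at least $e^{-KT}$. By (5), $\Psi_TV^p\le e^{-(K+1)T}V^p+C$. Hence
$$\Psi_TV^p\le e^{-(K+1/2)T}V^p\quad\text{outside a compact set }S_1\tag{25}$$
that does not depend on $\pi$. Under (Tor) we take $S_1=E$.

Multiplying by a cutoff function, we see that $\Psi_T$ is the sum of a compact operator and an operator of norm at most $e^{-(K+1/2)T}$. Its essential spectral radius is thus smaller than its spectral radius. A positive operator on a Banach lattice with this property has a nonnegative eigenvector for its spectral radius [14].

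If $\psi_0$ is such an eigenvector, then $\psi=\int_0^Te^{-\alpha\lambda t}\Psi_t\psi_0\,dt$ is nonzero and satisfies $\Psi_t\psi=e^{\alpha\lambda t}\psi$ for all $t$. Normalize it by $\|\psi\|_p=1$. Formula (17) with $\zeta=\alpha(c^\pi-\lambda)$ and $g=\theta\psi$ gives $v=\psi$. So $w=(\psi-1)/\alpha$ solves $Lw+H_w^\pi=0$, and $\|w\|_{\mathcal D}\le C$.

By (25), $\psi\le e^{-T/2}V^p$ outside $S_1$. The normalization then gives a point $x\in S_1$ with $\psi(x)\ge e^{-T/2}$, and (7) gives $P_T\psi^2(x)\ge1/C$. For $x\in S_1$, the functions $p_T(x,\cdot)V^{2p}$ are dominated by one bounded integrable function. Since $\psi\le V^p$, there are $\eta>0$ and a compact set $S_0$, both independent of $\pi$, such that
$$|S_0\cap\{\psi\ge\eta\}|\ge\eta.$$
Now Lemma 2(b) gives $\nu(\psi)\ge1/C$ on $\mathcal N$, and (7) gives $\psi>0$ everywhere. This proves (i).

For (ii), take $\zeta_t=\alpha(c^u(X_t)-\lambda)$ in continuous time. For the sampled process take $\zeta_t=\alpha(c^u(X_{nh})-\lambda)$ on $[nh,(n+1)h)$. For large times, the martingale property and (11) give respectively
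$$\frac d{dt}\ln\mathbb E_x[Z_t\psi(X_t)]=\alpha\,\frac{\nu_t(Lw+H_w^u)}{\nu_t(\psi)},\qquad\frac{\mathbb E_x[Z_{(n+1)h}\psi(X_{(n+1)h})]}{\mathbb E_x[Z_{nh}\psi(X_{nh})]}=1+\alpha h\,\frac{\nu_{nh}(R_w^u)}{\nu_{nh}(\psi)}.$$
The ratio $\mathbb E_x[Z_t\psi(X_t)]/\mathbb E_xZ_t=\nu_t(\psi)$ stays between two positive constants. Integrate the first identity, and sum the logarithms of the second using $|\ln(1+y)-y|\le y^2$ for $|y|\le1/2$. Division by $\alpha t$, or by $\alpha nh$, proves (ii). $\square$

**Theorem 2.** *Under (Tor) or (Lin), statements (a)–(d) of Theorem 1 hold for every $\alpha\ne0$, with constants depending on $\alpha$.*

**Proof.** Propositions 1–3 were proved for every $\alpha$ that satisfies (PE). Use Lemma 6 in place of Lemma 4 in the proof of Theorem 1. $\square$

Theorems 1 and 2 contain (4). We return to the examples.

**Corollary 1.** *For every $\alpha\in\mathbb R$, (4) holds with $k=2n-1$ in Example 1 and with $k=4$ in Example 2.*

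**Proof.** Conditions (Up$_k$), (Low$_k$) and (Act) are clear. We first check the positivity required by (Tor) in Example 2. The fields are divergence free, so $P_t$ is a compact contraction on the mean zero functions in $L^2$. If its spectral radius there were 1, we would have $Lf=i\theta f$ for some real $\theta$ and some smooth nonconstant $f$. Then
$$\int|Y_1f|^2=-2\operatorname{Re}\int\bar fLf=0.$$
So $Y_1f=0$ and $Y_0f=i\theta f$. All brackets then annihilate $f$, which is impossible. Hence $p_t$ converges uniformly to a positive constant.

It remains to show that $I^\alpha$ is not constant. Take $(w,\lambda)$ from (15) for the uniform distribution on $\{-1,1\}$. Then $Lw+H_w(\cdot,a)=aY_1w$. If $Y_1w\not\equiv0$, then (PE)(ii) and Lemma 2(b) show that the controls $\pm\operatorname{sign}Y_1w$ have values strictly on opposite sides of $\lambda$.

Suppose instead that $Y_1w\equiv0$. Then $w$ does not depend on the last coordinate, and $Y_0w=(\lambda-c)\psi$ in the sense of distributions. In Example 2, integration over $x_3$ gives $(\lambda-c)\psi=0$. In Example 1, successive differentiation in $x_n,\dots,x_2$ gives $\partial_{n-1}w=\dots=\partial_1w=0$, and again $(\lambda-c)\psi=0$. Since $\psi>0$, the reward $c$ is constant, a contradiction. $\square$

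**Remark 1.** Example 1 satisfies the hypotheses of [18, Theorem 1]. The proof of (16) applies to the sampled processes with $h=2^{-m}$, uniformly in $m$, and together with (5) gives the ergodicity and moment assumptions. For the uncontrolled process, Lusin's theorem shows that $u(X_{h\lfloor t/h\rfloor})\to u(X_t)$ in probability for each $t>0$. The Girsanov densities therefore converge in $L^2$, which gives the two convergence assumptions. Letting $n\to\infty$ in Corollary 1 and Theorem 1(c), we see that no fixed positive order of convergence can be added to that theorem, even for linear systems with two actions.

## 4. CONCLUSIONS

For the diffusions considered here, the convergence of sampled long run functionals is uniform over Borel Markov controls, without ellipticity. Its exact order is $1/k$ whenever (Up$_k$), (Low$_k$) and (Act) hold and the functional is not constant. The slow rate is due to the regular spacing of the sampling times, since Poisson sampling with the same mean frequency has order at least $1/2$.

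The lower bound concerns the worst control in any neighbourhood and a generic control. It makes no claim about exactly optimal controls. We also do not determine the exact order when $k=2$, or when (Up$_k$) and (Low$_k$) hold only with different values of $k$.
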